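# The Worst-Case Distortion of Multiplicatively Biased Competitive Learning in Steady State

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiplicatively biased competitive learning (MBCL) is designed to keep every neuron in use. We ask how good a codebook this guarantees from an arbitrary initial state. We consider $N$ neurons, independent inputs with a fixed density in $K$ dimensions, and learning rates with $\alpha(t)\to0$ and $t\alpha(t)\to\infty$. In the frequency sensitive model, squared distances are multiplied by the $\beta$th power of the win counts. Suppose that the density lies between two positive constants on a bounded, possibly disconnected support satisfying an interior ball condition. We prove that almost every run whose winning probabilities converge has average distortion $O(N^{-2/(K+2/\beta)})$. If also $\sum\alpha(t)^2<\infty$, this exponent is sharp. For such runs, $\beta$ of order $\log N$ guarantees the optimal order $N^{-2/K}$, and $\beta=o(\log N)$ does not. We obtain weaker polynomial bounds for the distortion sensitive model and for all Lipschitz densities of bounded support. The main tool is a volume argument showing that near ties between neurons are rare. We do not prove that the winning probabilities always converge.**

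***Index Terms*—Frequency sensitive competitive learning, initial conditions, multiplicatively biased competitive learning, vector quantization.**

## I. Introduction

A competitive learning model maintains weight vectors $\mathbf w_1,\dots,\mathbf w_N\in\mathbb R^K$. Each input is awarded to one neuron, whose weight vector then moves toward it. In simple competitive learning (SCL) the nearest neuron wins, so a badly placed neuron may never be used. Choy and Siu [1] studied a class of remedies, the MBCL models, in which a neuron's distance is multiplied by a factor that grows when it wins.

We consider the following members of that class. The state $S(t)$ consists of the weight vectors and of bias factors $b_1,\dots,b_N>0$. At step $t\ge1$, the input $\mathbf x(t)$ is won by

$$k=\arg\min_i\ b_i(t-1)^\beta\,|\mathbf x(t)-\mathbf w_i(t-1)|^2, \tag{1}$$

where $\beta>0$ and ties go to the smallest index. Only the winner changes:

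$$\begin{aligned}\mathbf w_k(t)&=\mathbf w_k(t-1)+\alpha(t)\big(\mathbf x(t)-\mathbf w_k(t-1)\big),\\ b_k(t)&=b_k(t-1)+|\mathbf x(t)-\mathbf w_k(t-1)|^r,\qquad r\in\{0,2\}.\end{aligned}\tag{2}$$

For $r=0$ the bias counts wins, and we obtain frequency sensitive competitive learning (FSCL) [2]. For $r=2$ we obtain distortion sensitive competitive learning (DSCL) [3]. The instances called FSCL1 and DSCL in [1] have $\beta=1$.

In [1], using every neuron is described as a necessary condition for optimal performance. Our objective is to determine what performance the multiplicative bias is *sufficient* for. For the FSCL in steady state we find the exact worst-case exponent, in every dimension and for every $\beta$, under the conditions of Section III on the density and the learning rate.

Section II formulates the problem and reviews earlier work. Section III states the theorems, proves the upper bound, and discusses the restrictions. Section IV concludes. The appendices prove an auxiliary lemma and the lower bound.

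## II. The Worst-Case Distortion Problem

### A. Definition

Let the inputs be independent with probability density function (pdf) $p$. A trained codebook is used with the nearest-neighbor rule, so its distortion is

$$\mathcal E=\int g(\mathbf x)^2p(\mathbf x)\,d\mathbf x,\qquad g(\mathbf x)=\min_i|\mathbf x-\mathbf w_i|. \tag{3}$$

We write $\mathcal E(t)$ for its value at $S(t)$. For a nonnegative sequence $Y(t)$, we use the long-run average

$$\langle Y\rangle=\limsup_{T\to\infty}\frac{\sum_{t\le T}\alpha(t)Y(t)}{\sum_{t\le T}\alpha(t)}. \tag{4}$$

The denominator will always diverge. Hence, if the weight vectors converge, $\langle\mathcal E\rangle$ is the distortion of the limiting codebook.

Let $\Omega_i(t)$ be the set of inputs that neuron $i$ would win in state $S(t)$. Put

$$e_i(t)=\int_{\Omega_i(t)}|\mathbf x-\mathbf w_i(t)|^rp(\mathbf x)\,d\mathbf x,\qquad \kappa(t)=\max_i\frac{e_i(t)}{b_i(t)/t}. \tag{5}$$

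Thus $e_i$ is the expected next increment of $b_i$, which for the FSCL is the winning probability. The ratio $\kappa(t)$ compares it with the normalized bias factor $b_i/t$ of [1].

*Definition 1:* A run is *steady* if every $e_i(t)$ converges as $t\to\infty$. □

For example, a run is steady if the weight vectors converge to distinct points and the normalized bias factors converge to positive limits. This follows from dominated convergence, since the limiting decision surfaces are null sets. We ask how large $\langle\mathcal E\rangle$ can be on a steady run.

### B. Implications of a Poor Initial State

For a bounded pdf of bounded support, the best $N$-point codebook has distortion of order $N^{-2/K}$ [4]. The SCL can be far from this. Let the support consist of two open unit cubes $U_1,U_2$ at distance $\sqrt K$. Start one neuron in $U_1$ and all others in $U_2$. No neuron ever wins an input from the other cube, so the distortion stays above a constant independent of $N$. This happens even if every neuron wins infinitely often.

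In an MBCL, the bias of the lone neuron grows until other neurons can win inputs from $U_1$. The question is how far this correction goes.

### C. Earlier Approaches

The closest work concerns the FSCL. Galanopoulos and Ahalt [5] derived its asymptotic equilibrium codeword density for one-dimensional inputs. Galanopoulos, Moses, and Ahalt [6] studied convergence to a local equilibrium through a diffusion approximation of the final phase of learning. The theorem of [1] concerns arbitrary initial states, but gives no distortion bound.

For unbiased online learning, Pagès [7] and Dasgupta, Mahajan, and So [8] give conditions for convergence to stationary points. As the two cubes show, these points can be poor. The local estimates of Graf, Luschgy, and Pagès [9] apply to optimal quantizers, and the guarantee of Arthur and Vassilvitskii [10] relies on choosing the initial codebook. We know of no earlier bound for an MBCL that tends to zero with $N$ uniformly over initial states.

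Our proof must exclude certain unstable configurations. The usual tool, Pemantle's theorem [11], requires a smooth mean field near an equilibrium. We use a volume argument instead. Its underlying principle, that a bounded system cannot expand volume on average, is familiar from statistical mechanics; see Ruelle [12].

## III. Theorems and Proof

### A. Preliminaries

*Definition 2:* A pdf $p$ is *regular* if there are constants $a\ge0$, $0<m\le M$, $0<\sigma<1$, and a 1-Lipschitz function $\rho:\mathbb R^K\to[0,\infty)$ with $U=\{\rho>0\}$ bounded, such that:

1. $m\rho^a\le p\le M\rho^a$ on $U$, and $p=0$ elsewhere;
2. for every $\mathbf x\in U$ and $0<R\le\operatorname{diam}U$, there is $\mathbf y$ with $|\mathbf y-\mathbf x|\le R$ and $\rho(\mathbf y)\ge\sigma R$. □

For example, $U$ may be a finite union of bounded open convex sets, with $\rho$ the distance to its complement. The case $a=0$ then allows every measurable pdf lying between two positive constants on $U$. The case $a=1$ allows pdfs that vanish linearly at the boundary.

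For $\mathbf x$ different from all weight vectors, define

$$\ell_i(\mathbf x)=\beta\ln b_i+2\ln|\mathbf x-\mathbf w_i|.$$

The *margin* $\mu(\mathbf x)$ is the second smallest of these $N$ numbers minus the smallest. The probability of a near tie in state $S$ is

$$q(S,\eta)=\int_{\{\mu<\eta\}}p(\mathbf x)\,d\mathbf x. \tag{6}$$

Finally, put

$$s=r+2/\beta. \tag{7}$$

We write $|U|$ for the volume of $U$. Integrals with no stated measure are Lebesgue integrals, and the constant $C$ may change from line to line.

### B. The Theorems

Throughout, $N\ge2$ and the learning rates are deterministic, with

$$0<\alpha(t)<1,\qquad\alpha(t)\to0,\qquad t\alpha(t)\to\infty. \tag{8}$$

*Theorem 1:* Assume (8). Fix any initial state with positive bias factors, and any number $\kappa\ge1$. The following hold with probability one.

1. If $p$ is regular, put $\bar s=s$ when $a=0$, and $\bar s=\max\{s,2\}$ when $a>0$. Then
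$$\big\langle\mathcal E(t)\,1_{\{\kappa(t)\le\kappa\}}\big\rangle\le C\,(\kappa/N)^{2/(K+\bar s)}. \tag{9}$$
2. If $p$ is any Lipschitz pdf of bounded support, as in [1], put $\bar s=\max\{s,2\}$. Then
$$\big\langle\mathcal E(t)\,1_{\{\kappa(t)\le\kappa\}}\big\rangle\le C\,(\kappa/N)^{2/(3(K+\bar s))}. \tag{10}$$

On almost every steady run, $\kappa(t)\to1$, so $\langle\mathcal E\rangle$ itself obeys these bounds with $\kappa=2$.

The constant $C$ depends only on $K$, an upper bound for $s$, the diameter of the support, and either $a,m,M,\sigma$ or the Lipschitz constant. □

For the lower bound, let $U=U_1\cup U_2$ be the two cubes of Section II-B. Let $\mathcal F_K$ be the set of pdfs that vanish outside $U$ and satisfy $3/(2K+4)\le p\le2^{K-1}$ on $U$. These pdfs are regular with $a=0$ and common constants. For $K=1$, the only one is the uniform pdf on two intervals.

*Theorem 2:* Assume (8) and $\sum\alpha(t)^2<\infty$. Let $L_1\le L_2$ be positive integers with

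$$L_1^{K+s}\ge L_2^{K+r}, \tag{11}$$

and let $N=L_1^K+L_2^K$. Then there are a pdf in $\mathcal F_K$ and an initial state for which, with positive probability, the run is steady, the weight vectors converge, and

$$\lim_{t\to\infty}\mathcal E(t)\ge\frac1{24L_1^2}. \tag{12}$$

□

Theorem 2 is proved in Appendix B. For the FSCL the two theorems match. Let $W(N,\beta)$ be the least nonnegative number that bounds $\langle\mathcal E\rangle$ on almost every steady run of the FSCL, for all pdfs in $\mathcal F_K$ and all initial states.

*Corollary 1:* Assume (8) and $\sum\alpha(t)^2<\infty$.

1. We have $W(N,\beta)\le CN^{-2/(K+2/\beta)}$, where $C$ depends only on $K$ and a positive lower bound for $\beta$.
2. For every $\beta>0$ and every integer $L\ge1$, some $N\in[L^K,2L^K]$ satisfies $W(N,\beta)\ge\frac1{96}N^{-2/(K+2/\beta)}$.
3. The sequence $N^{2/K}W(N,\beta(N))$ is bounded if $\beta(N)\ge c\ln N$ for some $c>0$. It is unbounded if $\beta(N)=o(\ln N)$.

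*Proof:* Part 1 is (9). For part 2, take $L_2=L$ and $L_1=\lceil L^{K/(K+s)}\rceil\le2N^{1/(K+s)}$ in Theorem 2.

The first assertion of part 3 follows from $2/K-2/(K+2/\beta)\le4/(K^2\beta)$. For the second, fix a positive integer $J$ and take $L_2=JL_1$. Condition (11) becomes $L_1^{2/\beta(N)}\ge J^K$, which holds for large $L_1$. Then (12) gives $N^{2/K}W\ge J^2/24$, and $J$ is arbitrary. □

### C. The Proof

We first describe the idea for the FSCL. Some neuron has winning frequency at most $1/N$, so its normalized biased distance to any input is $O(N^{-\beta})$. A neuron with a roughly round cell of diameter $h$ has frequency about $h^K$, and biased distance about $h^{\beta K+2}$ at the edge of that cell. It keeps the cell only if $h^{\beta K+2}=O(N^{-\beta})$. This gives the exponent in (9).

The difficulty is that cells need not be round. A partition into $N$ thin slabs has equal frequencies and distortion of order one. Such a partition, however, produces many near ties. A learning step moves the winner away from a tie, and we show that frequent near ties would therefore require more volume than the state space contains.

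We need a simple quantitative form of neuron utilization, proved in Appendix A.

*Lemma 1:* Assume (8), and let $p$ be bounded with bounded support. For each initial state there is $\varepsilon>0$ such that, with probability one, $\min_ib_i(t)\ge\varepsilon t$ for all large $t$. Moreover, with probability one, the distance from each $\mathbf w_i(t)$ to the convex hull of the support tends to zero. □

*Proof of Theorem 1:* Rescaling the inputs and weights, and the biases when $r=2$, does not change the winners. We may therefore assume that $U=\{p>0\}$ has diameter $1/2$. In case 2, let $h$ be the Lipschitz constant and take $\rho=p/h$, $a=1$, and $m=M=h$. The first condition of Definition 2 then holds in both cases.

We have $\rho\le1$ and $|U|\le1$. By Lemma 1, almost surely, for all large $t$,

$$|\mathbf x-\mathbf w_i(t)|\le1\qquad\text{for all }\mathbf x\in U\text{ and all }i. \tag{13}$$

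Let $\omega=\rho^a$ on $U$ and $\omega=0$ elsewhere, and let $\theta=\bar s/K$. For a given state, define

$$G=\min\{g,\rho\},\qquad X=\int G^{2+2\theta}\omega^{1+2/K},\qquad v=\max_i\int_{\Omega_i}G^{\bar s}\omega. \tag{14}$$

The function $G$ is 1-Lipschitz and at most one. It vanishes outside $U$ and at the weight vectors.

*Outline of the Proof:* We first prove that near ties are rare. With probability one,

$$\left\langle\frac{q(S(t),\alpha(t))}{\alpha(t)}\right\rangle\le K. \tag{15}$$

Next we prove that every state and every $\eta>0$ satisfy

$$X\le\frac2m\,q(S,\eta)+C\,v^{2/K}\left(1+\frac{q(S,\eta)}\eta\right). \tag{16}$$

Finally, we use the multiplicative bias to bound $v$, and we bound $\mathcal E$ in terms of $X$.

*Proof of (15):* Let $\mathcal C$ be the closed convex hull of $U$ and the initial weight vectors, and let $d_0$ be its diameter. With $\varepsilon$ from Lemma 1, put

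$$\mathcal R_t=\{S:\ \mathbf w_i\in\mathcal C,\ \ \varepsilon t\le b_i\le b_i(0)+td_0^r\ \text{ for all }i\}.$$

Almost surely, $S(t)\in\mathcal R_t$ for all large $t$. It is therefore enough to fix a large $t_0$ and prove (15) on the event that $S(t)\in\mathcal R_t$ for all $t\ge t_0$.

Define a product measure $\nu$ on states. For the weights use Lebesgue measure. For the biases use Lebesgue measure if $r=2$, and counting measure on $\mathbf b(0)+\mathbb Z^N$ if $r=0$. In both cases $\nu(\mathcal R_T)=O(T^N)$.

*1) One step.* Fix $t>t_0$ and $\mathbf x\in U$, and write $\alpha=\alpha(t)$. Let $\Phi_k$ be the update (2) applied to neuron $k$, whether or not it wins. This map is a shear or translation in $b_k$, followed by a contraction of $\mathbf w_k$ toward $\mathbf x$. It is injective and multiplies $\nu$ by $(1-\alpha)^K$.

Suppose that $k$ wins $\mathbf x$ in a state of $\mathcal R_{t-1}$. We ignore the $\nu$-null set of states in which some weight vector equals $\mathbf x$. The update changes $\ell_k(\mathbf x)$ by

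$$2\ln(1-\alpha)+\beta\ln\left(1+\frac{|\mathbf x-\mathbf w_k|^r}{b_k}\right)\le-2\alpha+\frac{\beta d_0^r}{\varepsilon(t-1)}\le-\alpha.$$

The last inequality holds by (8) if $t_0$ is large. Hence, in the new state, $k$ wins the same input with margin at least $\alpha$.

It follows that the images $\Phi_k(\{S\in\mathcal R_{t-1}:k\text{ wins }\mathbf x\})$ are disjoint for different $k$, and that all lie in $\{S':\mu(\mathbf x)\ge\alpha\}$. Change variables on each image, and integrate over $\mathbf x$ against $p$. For every measurable $F\ge0$ vanishing outside $\mathcal R_t$, we obtain

$$\int_{\mathcal R_{t-1}}\mathbb E\big[F(S(t))\mid S(t-1)=S\big]\,d\nu(S)\le(1-\alpha)^{-K}\int F(S')\big(1-q(S',\alpha)\big)\,d\nu(S'). \tag{17}$$

*2) Many steps.* Write $q_t=q(S(t),\alpha(t))$, and let

$$Z_T=1_{\{S(t)\in\mathcal R_t\text{ for }t_0\le t\le T\}}\prod_{t=t_0+1}^T(1-\alpha(t))^Ke^{q_t}.$$

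Since $e^q(1-q)\le1$, applying (17) successively for $t=T,T-1,\dots,t_0+1$ gives

$$\int\mathbb E[Z_T\mid S(t_0)=S]\,d\nu(S)\le\nu(\mathcal R_T)=O(T^N).$$

Consequently, for $\nu$-almost every value of $S(t_0)$,

$$\sum_{T>t_0}T^{-N-2}Z_T<\infty\qquad\text{almost surely.} \tag{18}$$

*3) Every initial state.* We show that the law of $S(t_0)$, restricted to $\mathcal R_{t_0}$, is absolutely continuous with respect to $\nu$. This gives (18) for the actual run.

For large $t_0$, membership in $\mathcal R_{t_0}$ implies that every neuron has won at least twice. Fix one of the finitely many such sequences of winners. The final state of each neuron is then a polynomial function of the inputs assigned to it. Since the inputs have a joint density, it suffices to show that each of these functions has null preimages of null sets.

For one neuron, fix all its inputs except the last two, $\mathbf x'$ and $\mathbf x''$. Replacing $\mathbf x''$ by the final weight vector is an invertible affine change of variables. This settles the case $r=0$. For $r=2$, when the final weight vector is fixed, the final bias has the form $c|\mathbf x'-\mathbf z|^2+c'$ with $c>0$. Such a function has null preimages of null sets, and Fubini's theorem completes the argument.

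By (18), $Z_T\le T^{N+2}$ for all large $T$. On the event under consideration, this means that

$$\sum_{t=t_0+1}^Tq_t\le-K\sum_{t=t_0+1}^T\ln(1-\alpha(t))+(N+2)\ln T.$$

By (8), the right side is $(K+o(1))\sum_{t\le T}\alpha(t)$. This proves (15).

*Proof of (16):* Write $q=q(S,\eta)$ and $\Theta=\{\mathbf x\in U:\mu(\mathbf x)<\eta\}$. Then $\int_\Theta\omega\le q/m$ and $\int\omega\le1/m$. Put

$$\psi=G^{2+\theta}\omega^{1/K},\qquad A=2+\theta+2a.$$

We work on the open set $\{G>0\}$, over which $X=\int\psi^2\omega/G^2$. Since $G\le\rho$ and both functions are 1-Lipschitz, almost everywhere

$$|\nabla(\psi\omega)|\le A\,\psi\omega/G,\qquad|\nabla(\psi^2\omega)|\le2A\,\psi^2\omega/G. \tag{19}$$

Direct differentiation gives

$$|\nabla\ell_i|\le\frac2G,\qquad\Delta\ell_i=\frac{2(K-2)}{|\mathbf x-\mathbf w_i|^2}\le\frac{2K}{G^2}. \tag{20}$$

*1) The gradient of the margin.* Let $H(z)=z^2/(4\eta)+\eta/4$ for $|z|\le\eta$, and $H(z)=|z|/2$ otherwise. Define

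$$f_{ij}=\tfrac12(\ell_i+\ell_j)-H(\ell_i-\ell_j),\qquad f=\min_{i\ne j}f_{ij}.$$

Since $|H'|\le1/2$, the expression $f_{ij}$ is nondecreasing in both $\ell_i$ and $\ell_j$. It is also symmetric, so the minimum is attained by the winner and the runner-up.

The vector $\nabla f_{ij}$ is a convex combination of $\nabla\ell_i$ and $\nabla\ell_j$. Almost everywhere, $\Delta f_{ij}$ is the same convex combination of $\Delta\ell_i$ and $\Delta\ell_j$, minus

$$\frac1{2\eta}\,|\nabla(\ell_i-\ell_j)|^2\,1_{\{|\ell_i-\ell_j|<\eta\}}.$$

Each $f_{ij}$ has a locally Lipschitz gradient. Hence $f$ is locally the sum of a concave function and a quadratic. For such a function, the distributional Laplacian is a measure with nonpositive singular part, whose density is the almost-everywhere pointwise Laplacian [13, Ch. 6].

At almost every point where $f=f_{ij}$, we have $\nabla f=\nabla f_{ij}$ and $\Delta f\le\Delta f_{ij}$, because $f-f_{ij}$ has a maximum there. By (20), $|\nabla f|\le2/G$, and in the sense of distributions,

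$$\Delta f\le\frac{2K}{G^2}-\frac1{2\eta}|\nabla\mu|^2\,1_\Theta.$$

Test this inequality against $\psi^2\omega$. To justify this choice, first replace $G$ by $(G-\delta)_+$ in $\psi$, and then let $\delta\downarrow0$. Using (19), we obtain

$$\frac1{2\eta}\int_\Theta\psi^2\omega\,|\nabla\mu|^2\le2KX+\int|\nabla(\psi^2\omega)|\,|\nabla f|\le(2K+4A)X. \tag{21}$$

*2) The Sobolev inequality on each cell.* Put

$$\chi_i=\min\Big\{1,\ \eta^{-1}\big(\min_{j\ne i}\ell_j-\ell_i\big)_+\Big\}.$$

Then $\chi_i$ vanishes outside $\Omega_i$. Almost everywhere in $U$, we have $\sum_i\chi_i=1$ outside $\Theta$, and $\sum_i|\nabla\chi_i|\le\eta^{-1}|\nabla\mu|1_\Theta$.

By (19) and (20), the function $\psi\omega\chi_i$, extended by zero, is Lipschitz with compact support. Every such function $\phi$ satisfies the Gagliardo–Nirenberg–Sobolev inequality $\|\phi\|_{K/(K-1)}\le\int|\nabla\phi|$ [13, Ch. 4]. For $K=1$ the left side is the supremum norm and the inequality is elementary. Together with Hölder's inequality, this gives

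$$\int G^{2+2\theta}\omega^{1+2/K}\chi_i=\int_{\Omega_i}\big(G^\theta\omega^{1/K}\big)\,\psi\omega\chi_i\le v^{1/K}\int|\nabla(\psi\omega\chi_i)|.$$

Sum over $i$. The integrand of $X$ is at most $\omega$, so the left side sums to at least $X-q/m$. By (19), the Cauchy–Schwarz inequality, and (21),

$$\begin{aligned}X-\frac qm&\le v^{1/K}\left(A\int\frac{\psi\omega}G+\frac1\eta\int_\Theta\psi\omega\,|\nabla\mu|\right)\\&\le v^{1/K}\sqrt{\frac Xm}\left(A+\sqrt{(4K+8A)\,\frac q\eta}\right).\end{aligned}$$

The inequality $c\sqrt X\le X/2+c^2/2$ now gives (16).

*Proof of (9) and (10):* Let $b_*=\min_jb_j(t)$. By (13), the bias increments are eventually at most one. Hence $b_*\le2t/N$ for all large $t$.

For $\mathbf x\in\Omega_i(t)\cap U$, the winner rule and (13) give $b_i^\beta|\mathbf x-\mathbf w_i|^2\le b_*^\beta$. Therefore

$$G^{\bar s}\le G^s\le|\mathbf x-\mathbf w_i|^{r+2/\beta}\le|\mathbf x-\mathbf w_i|^r\,b_*/b_i.$$

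At every large time with $\kappa(t)\le\kappa$, it follows that

$$v\le\max_i\frac{e_i\,b_*}{m\,b_i}\le\frac{\kappa b_*}{mt}\le\frac{2\kappa}{mN}.$$

Apply (16) with $\eta=\alpha(t)$ and average. Since $\alpha(t)\to0$, (15) also gives $\langle q_t\rangle=0$. Thus

$$\big\langle X\,1_{\{\kappa(t)\le\kappa\}}\big\rangle\le C(\kappa/N)^{2/K}. \tag{22}$$

It remains to compare $\mathcal E$ with $X$. By Hölder's inequality,

$$\int G^2\omega\le X^{1/(1+\theta)}\left(\int_U\omega^{1-2/\bar s}\right)^{\theta/(1+\theta)}\le X^{1/(1+\theta)}. \tag{23}$$

The last step uses the fact that either $a=0$ or $\bar s\ge2$.

Suppose first that $p$ is regular. Take $\mathbf x\in U$ with $g(\mathbf x)>0$, and apply Definition 2 with $R=g(\mathbf x)/4\le1/4$. Let $\mathbf z$ lie within distance $\sigma g(\mathbf x)/8$ of the resulting point $\mathbf y$. Then $|\mathbf z-\mathbf x|\le g(\mathbf x)/2$, and

$$G(\mathbf z)\ge\frac{\sigma g(\mathbf x)}8,\qquad\rho(\mathbf z)\ge\max\left\{\frac{\sigma g(\mathbf x)}8,\ \rho(\mathbf x)-\frac{g(\mathbf x)}2\right\}\ge\frac{\sigma\rho(\mathbf x)}8.$$

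Consequently,

$$g(\mathbf x)^2\omega(\mathbf x)\le C\,g(\mathbf x)^{-K}\int_{|\mathbf z-\mathbf x|\le g(\mathbf x)/2}G(\mathbf z)^2\omega(\mathbf z)\,d\mathbf z.$$

For the pairs occurring in this integral, $|\mathbf z-\mathbf x|\le g(\mathbf z)\le3g(\mathbf x)/2$. Integrating over $\mathbf x$ and exchanging the integrals gives $\mathcal E\le M\int g^2\omega\le C\int G^2\omega$. Now (22), (23), and Jensen's inequality prove (9), because $K(1+\theta)=K+\bar s$.

In case 2, $p=h\rho$, and $G=\rho$ wherever $G\ne g$. Since $g\le1$ on $U$,

$$\mathcal E\le h\int G^2\rho+h\int G\le2h\left(\int G^2\rho\right)^{1/3}.$$

Here we used Hölder's inequality, $|U|\le1$, and $G^3\le G^2\rho\le1$. The same averaging proves (10).

Finally, the strong law for bounded martingale differences gives $b_i(t)-\sum_{u<t}e_i(u)=o(t)$ almost surely. On a steady run, $b_i(t)/t$ and $e_i(t)$ therefore have the same limit. This limit is positive by Lemma 1, so $\kappa(t)\to1$. □

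### D. Discussions

The table gives the worst-case order of the distortion on $\mathcal F_K$. The MBCL entries concern steady runs with square-summable learning rates satisfying (8). Their lower bounds hold for infinitely many $N$.

| Model | Worst-case distortion |
|---|---|
| SCL | $1$ |
| FSCL, $\beta=1$ | $N^{-2/(K+2)}$ |
| FSCL, fixed $\beta$ | $N^{-2/(K+2/\beta)}$ |
| FSCL, $\beta=\ln N$ | $N^{-2/K}$, the optimal order |
| DSCL, $\beta=1$ | between $N^{-2(K+2)/(K(K+4))}$ and $N^{-2/(K+4)}$ |

For the DSCL lower bound, take $L_1=\lceil L_2^{(K+2)/(K+4)}\rceil$ in Theorem 2.

It is suggested in [1, Sec. III-D] that a slowly decreasing learning rate makes the MBCL insensitive to initial conditions. Theorem 1 supports this in part, since its bound does not depend on the initial state. Theorem 2 shows that a dependence remains. For the uniform pdf on two intervals, the FSCL with $\beta=1$ can converge with half of its neurons in each interval. It can also converge with only about $N^{1/3}$ neurons in one of them.

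The results have the following limits.

1. We have not proved that every run is steady. The near-tie estimate (15) needs no steadiness, and Theorem 1 also covers oscillating runs on which $\kappa(t)$ eventually stays below a given bound. It gives no control at times when $\kappa(t)$ exceeds that bound.
2. Condition (8) allows rates of order $t^{-\gamma}$ with $0<\gamma<1$, but excludes rates of order $1/t$. No bound on the training time is obtained.
3. The two DSCL exponents do not match, and we do not claim that (10) is sharp.
4. The pdfs in Theorem 2 are piecewise constant. For $K\ge2$ they depend on $N$, although their support and their upper and lower bounds do not.

## IV. Conclusions

We have bounded the distortion of steady runs of the FSCL and the DSCL from arbitrary initial states, for regular or Lipschitz pdfs of bounded support and learning rates satisfying (8). For the FSCL with square-summable rates, and regular pdfs lying between two positive constants, the worst-case exponent is exactly $2/(K+2/\beta)$. In this setting every fixed power of the win count leaves a polynomial gap from the optimum, while a power of order $\log N$ reduces the gap to a constant factor. It remains open whether steadiness can be dropped and what the exact exponent of the DSCL is.

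## Appendix A: Proof of Lemma 1

Let $d_0$ be the diameter of the convex hull of the support and the initial weight vectors. All weight vectors stay in this hull. Since $p$ is bounded, there is $\delta>0$ such that any $N$ balls of radius $\delta$ have total probability at most $1/2$.

Call a step *far* if its input is at distance at least $\delta$ from all current weight vectors. Each step is far with conditional probability at least $1/2$. By the strong law for bounded martingale differences, almost surely at least $T/3$ of the first $T$ steps are far, for all large $T$.

Let $b_*=\min_ib_i(T)$. Biases never decrease, so the winner $k$ of a far step $t\le T$ satisfies $b_k(t-1)^\beta\delta^2\le b_*^\beta d_0^2$. Its bias then increases by at least $\delta^r$. Counting the far steps won by each neuron gives

$$T/3\le N\big(1+(d_0/\delta)^{2/\beta}\delta^{-r}b_*\big).$$

This proves the first assertion.

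Each win adds at most $d_0^r$ to a bias. Hence the winning times of every neuron have positive lower density, and the sum of $1/t$ over these times diverges. By (8), so does the sum of $\alpha(t)$. Each win multiplies the neuron's distance to the convex hull of the support by at most $1-\alpha(t)$. This distance therefore tends to zero. □

## Appendix B: Proof of Theorem 2

*1) The pdf and the limiting state.* Divide $U_j$ into $L_j^K$ cubes of side $h=1/L_j$. Call all these cubes $Q_1,\dots,Q_N$, with centers $\mathbf z_i$. Put $\vartheta=3/(K+2)$. On $Q_i$, let $p=\vartheta/2$, with $(1-\vartheta)2^{K-1}$ added on the concentric cube of side $h/2$.

Then $p\in\mathcal F_K$, and $Q_i$ has probability $h^K/2$ and centroid $\mathbf z_i$. Moreover,

$$e_i^*:=\int_{Q_i}|\mathbf x-\mathbf z_i|^rp=\gamma h^{K+r},$$

where $\gamma>0$ does not depend on $i$.

Consider the state $\mathbf w_i=\mathbf z_i$, $b_i=te_i^*$, and divide all biased distances by $(t\gamma)^\beta$. A point of $U_j$ has biased distance at most $\frac14KL_j^{-\beta(K+s)}$ from the neuron of its own small cube. Its biased distance from every neuron of the other large cube is at least $KL_2^{-\beta(K+r)}$.

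By (11), no neuron wins across the gap, either in this state or in nearby states. Thus $\Omega_i\cap U=Q_i$ up to null sets. The distortion on $U_1$ alone is at least

$$\frac\vartheta2\cdot\frac K{12L_1^2}\ge\frac1{24L_1^2}.$$

We show that $\mathbf w_i(t)\to\mathbf z_i$ and $b_i(t)/t\to e_i^*$ with positive probability. Such a run is steady by the remark after Definition 1.

*2) Linearization.* Use the coordinates

$$\mathbf u_i=(\mathbf w_i-\mathbf z_i)/h,\qquad y_i=b_i/(te_i^*)-1.$$

Below, $O_2$ denotes a term that is $O(|\mathbf u|^2+|y|^2)$, with a constant that may depend on $N$ and $\beta$. We treat each large cube separately.

Let $F$ be the face between $Q_i$ and $Q_j$, where $\mathbf z_j=\mathbf z_i+h\mathbf n$ and $\mathbf n$ is a positive coordinate vector. Write a point near $F$ as

$$\mathbf z_i+h\big((\tfrac12+d)\mathbf n+\boldsymbol\tau\big),$$

where $\boldsymbol\tau$ ranges over the centered unit cube orthogonal to $\mathbf n$. Equating the two biased distances gives

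$$d=\tfrac12\mathbf n\cdot(\mathbf u_i+\mathbf u_j)+\boldsymbol\tau\cdot(\mathbf u_i-\mathbf u_j)+\tfrac\beta2\big(\tfrac14+|\boldsymbol\tau|^2\big)(y_j-y_i)+O_2. \tag{24}$$

The winner changes only within distance $O(|\mathbf u|+|y|)$ of an inner face, where $p=\vartheta/2$. A point this close to only one face is won by one of the two adjacent neurons. The points this close to two faces have volume $O_2$. Hence the first-order changes in the cell integrals are obtained by integrating (24) over the faces.

Define linear maps into the space of functions on inner faces by

$$(\mathsf E\mathbf u)_F=\tfrac12\mathbf n\cdot(\mathbf u_i+\mathbf u_j),\qquad(\mathsf Dy)_F=y_j-y_i.$$

Let $P_F$ be the projection orthogonal to $\mathbf n$. Define a symmetric matrix $\mathsf A$ by

$$\mathbf u^{\mathsf T}\mathsf A\mathbf u=|\mathbf u|^2-\vartheta|\mathsf E\mathbf u|^2-\frac\vartheta{12}\sum_F|P_F(\mathbf u_i-\mathbf u_j)|^2.$$

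Integrate (24) against $\frac12\mathbf n+\boldsymbol\tau$ and against $(\frac14+|\boldsymbol\tau|^2)^{r/2}$, and do the same from the side of $Q_j$. Terms odd in $\boldsymbol\tau$ vanish, and $\int\boldsymbol\tau\boldsymbol\tau^{\mathsf T}d\boldsymbol\tau=P_F/12$. We obtain

$$\begin{aligned}\frac1h\int_{\Omega_i}(\mathbf x-\mathbf w_i)p&=\frac{h^K}2\big(-\mathsf A\mathbf u+c_0\mathsf E^{\mathsf T}\mathsf Dy\big)_i+O_2,\\ \frac{e_i}{e_i^*}-1&=-\big(c_1\mathsf D^{\mathsf T}\mathsf E\mathbf u+c_2\mathsf D^{\mathsf T}\mathsf Dy\big)_i+O_2,\end{aligned}\tag{25}$$

where $c_0,c_1,c_2$ are positive numbers depending only on $K,r,\beta$.

The matrix $\mathsf A$ is positive definite. Indeed,

$$|\mathsf E\mathbf u|^2\le\tfrac12\sum_F\big((\mathbf n\cdot\mathbf u_i)^2+(\mathbf n\cdot\mathbf u_j)^2\big)\le|\mathbf u|^2.$$

Equality throughout would make $\mathbf n\cdot\mathbf u_i$ constant along each row in direction $\mathbf n$, and zero at its ends. This forces $\mathbf u=0$. Also, $\sum_F|P_F(\mathbf u_i-\mathbf u_j)|^2\le4(K-1)|\mathbf u|^2$. Since $\vartheta(1+(K-1)/3)=1$, positive definiteness follows.

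Now combine the two large cubes by taking block-diagonal matrices. Put

$$\tilde{\mathbf u}=\mathbf u-c_0\mathsf A^{-1}\mathsf E^{\mathsf T}\mathsf Dy,\qquad\mathsf B=\mathsf I+c_2\mathsf D^{\mathsf T}\mathsf D+c_0c_1\mathsf D^{\mathsf T}\mathsf E\mathsf A^{-1}\mathsf E^{\mathsf T}\mathsf D.$$

The matrix $\mathsf B$ is symmetric with eigenvalues at least one. Let $\mathsf A'$ have blocks $(h^K/2)\mathsf A$, and let $\lambda>0$ be its smallest eigenvalue. Near the origin, (2) and (25) give

$$\begin{aligned}\tilde{\mathbf u}(t)&=(\mathsf I-\alpha(t)\mathsf A')\,\tilde{\mathbf u}(t-1)+\alpha(t)\big(R_1(t)+\xi_1(t)\big),\\ y(t)&=(\mathsf I-\mathsf B/t)\,y(t-1)+t^{-1}\big(R_2(t)+\xi_2(t)\big).\end{aligned}\tag{26}$$

Here $\alpha(t)\xi_1(t)$ and $\xi_2(t)/t$ are the increments of $\mathbf u$ and $y$ minus their conditional means. Thus $\xi_1,\xi_2$ are bounded martingale differences. The remainders are

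$$R_1=O_2+O\big(1/(t\alpha(t))\big),\qquad R_2=-c_1\mathsf D^{\mathsf T}\mathsf E\tilde{\mathbf u}+O_2,$$

with the state evaluated at time $t-1$. The last term of $R_1$ accounts for the $O(1/t)$ increment of $y$.

*3) Convergence from a nearby state.* Let $\Lambda=\max\{1,4c_1\|\mathsf D^{\mathsf T}\mathsf E\|\}$ and $\Gamma=\max\{|y|,\Lambda|\tilde{\mathbf u}|\}$. There are $\delta>0$ and deterministic numbers $\varepsilon_t\to0$ such that, whenever $\Gamma(t-1)\le\delta$,

$$\frac\Lambda\lambda|R_1(t)|\le\tfrac12\Gamma(t-1)+\varepsilon_t,\qquad|R_2(t)|\le\tfrac12\Gamma(t-1).$$

Let $V_1,V_2$ solve (26) with the remainders omitted, starting from zero at a large time $t_0$. In eigenbases of $\mathsf A'$ and $\mathsf B$, each coordinate has the form

$$V(t)=(1-a_t)V(t-1)+a_t\xi(t),$$

where $0<a_t<1$, $\sum a_t=\infty$, $\sum a_t^2<\infty$, and $\xi$ is a bounded martingale difference sequence.

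The series $\sum a_t\xi(t)$ converges almost surely, so $V(t)\to0$ by Kronecker's lemma. Summation by parts bounds $\sup_t|V(t)|$ by twice the largest absolute partial sum starting at $t_0+1$. By Doob's inequality, for large $t_0$, the event

$$\sup_{t\ge t_0}\max\{\Lambda|V_1(t)|,\ |V_2(t)|\}\le\delta/4 \tag{27}$$

has conditional probability at least $1/2$. This is uniform over states at time $t_0$ whose weights lie in the convex hull of $U$. Take $t_0$ so large that also $\varepsilon_t\le\delta/4$ for $t>t_0$.

As long as $\Gamma(t-1)\le\delta$, (26) gives

$$\begin{aligned}\Lambda|\tilde{\mathbf u}-V_1|(t)&\le(1-\lambda\alpha(t))\,\Lambda|\tilde{\mathbf u}-V_1|(t-1)+\lambda\alpha(t)\big(\tfrac12\Gamma(t-1)+\varepsilon_t\big),\\|y-V_2|(t)&\le(1-1/t)\,|y-V_2|(t-1)+\Gamma(t-1)/(2t).\end{aligned}$$

Suppose that $\Gamma(t_0)\le3\delta/4$ and that (27) holds. By induction, both left sides stay at most $3\delta/4$, and $\Gamma(t)\le\delta$ for all $t\ge t_0$. Taking upper limits in the same inequalities gives $\limsup\Gamma\le\frac12\limsup\Gamma$. Hence $\Gamma(t)\to0$.

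*4) Reaching a nearby state.* Start with $\mathbf w_i(0)=\mathbf z_i$. During the first $t_0$ steps the bias ratios are bounded. We can therefore choose arbitrarily small balls around the $\mathbf z_i$ with the following property. As long as all inputs fall in these balls, neuron $i$ wins exactly the inputs in its own ball, and stays there.

For $r=0$, take $b_i(0)=1$, and require that $t_0e_i^*+O(1)$ of the first $t_0$ inputs fall in the $i$th ball, with none outside the balls. This is possible because $\sum_ie_i^*=1$. For $r=2$, take $b_i(0)=t_0e_i^*$, and require that all these inputs fall in the first ball.

In each case the required event has positive probability. It implies $\Gamma(t_0)\le3\delta/4$ if $t_0$ is large and the balls are small enough. Together with step 3, this proves the theorem. □

## References

[1] C. S.-T. Choy and W.-C. Siu, "A class of competitive learning models which avoids neuron underutilization problem," *IEEE Trans. Neural Networks*, vol. 9, no. 6, 1998.

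[2] S. C. Ahalt, A. K. Krishnamurthy, P. Chen, and D. E. Melton, "Competitive learning algorithms for vector quantization," *Neural Networks*, vol. 3, pp. 277–290, 1990.

[3] C. S.-T. Choy and W.-C. Siu, "Distortion sensitive competitive learning for vector quantizer design," in *Proc. IEEE ICASSP*, 1997, pp. 3405–3408.

[4] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics 1730. Berlin: Springer, 2000.

[5] A. S. Galanopoulos and S. C. Ahalt, "Codeword distribution for frequency sensitive competitive learning with one-dimensional input data," *IEEE Trans. Neural Networks*, vol. 7, pp. 752–756, 1996.

[6] A. S. Galanopoulos, R. L. Moses, and S. C. Ahalt, "Diffusion approximation of frequency sensitive competitive learning," *IEEE Trans. Neural Networks*, vol. 8, pp. 1026–1030, 1997.

[7] G. Pagès, "A space quantization method for numerical integration," *J. Comput. Appl. Math.*, vol. 89, pp. 1–38, 1998.

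[8] S. Dasgupta, G. Mahajan, and G. So, "Convergence of online $k$-means," arXiv:2202.10640, 2022.

[9] S. Graf, H. Luschgy, and G. Pagès, "The local quantization behavior of absolutely continuous probabilities," *Ann. Probab.*, vol. 40, pp. 1795–1828, 2012.

[10] D. Arthur and S. Vassilvitskii, "k-means++: The advantages of careful seeding," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2007, pp. 1027–1035.

[11] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698–712, 1990.

[12] D. Ruelle, "Positivity of entropy production in the presence of a random thermostat," *J. Statist. Phys.*, vol. 86, pp. 935–951, 1997.

[13] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. Boca Raton, FL: CRC Press, 1992.
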